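\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\osc}{osc}

\title{\LARGE \bf Mean-Field Stabilization of Markov Chains from Random Encounters: Speed, Memory, and the Cost of Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much a swarm must keep switching between the vertices of a strongly connected graph when its agents cannot measure densities exactly. Each agent has $s$ memory states and, at rate $\nu$, observes $k$ randomly sampled agents. All results concern the mean-field model and targets that occupy $m\ge2$ vertices. We first show that convergence from every initial condition requires a target with strongly connected support, and that switching then never dies out. Our main result is that, for such targets and $s<m$, the least equilibrium switching rate compatible with global exponential convergence at a rate $\lambda\ll\nu$ is of order $\lambda(\lambda/\nu)^{s-1}$. Here the overshoot constant and $k$ are fixed and sufficiently large. The lower bound holds even for centralized protocols, and it is attained by agents that detect only others at their own vertex. Agents that cannot read each other's memory must switch at a rate of order at least $\lambda(\lambda/\nu)^{1/2}$, up to a logarithm, for every $s$. One visible bit therefore outperforms any amount of private memory. Lastly, if a small fixed error is tolerated after time $T$, then for all $s\ge2$ and $k\ge1$ the least long-run switching rate is $\nu\exp(-\Theta((k+1)^s\nu T))$ as $T\to\infty$, with constants independent of $s$.
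\end{abstract}

\section{INTRODUCTION}

This paper concerns the allocation of a large swarm of identical agents to the vertices of a graph, which may represent tasks or sites. In the mean-field approach, each agent follows a continuous-time Markov chain (CTMC), and the transition rates are designed so that the distribution of the swarm converges to a target. Constant rates can achieve this \cite{berman}, but the agents then continue to switch at equilibrium, at a rate comparable to the rate of convergence. Every such switch costs energy.

Density feedback was proposed as a remedy \cite{mather}. Biswal, Elamvazhuthi, and Berman \cite{part2} showed that constant rates stabilize every target with strongly connected support. For positive targets on bidirected graphs, they constructed decentralized polynomial feedback laws that vanish at the target. Rational laws with this property appear in \cite{part1}, and later work covers disconnected supports \cite{disc} and continuous domains \cite{manifold}. In all of these designs an agent knows the local density exactly. The paper \cite{part2} closes with two questions: how fast convergence can be made, and what happens when the density estimates are noisy.

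A robot typically estimates density from its encounters with other robots \cite{mayya}. An unlucky sample then makes it leave a vertex that is correctly populated. The error that sensing noise causes in a particular density controller is analyzed in \cite{hindes}. For finite-state agents that do not communicate, \cite{dornhaus} relates memory to allocation error under noisy feedback, with no charge for switching, and \cite{hellman} gives the classical limits of finite-memory testing. Agents that do read each other's states form a population protocol \cite{angluin}, for which recovery time has been traded against holding time in leader election \cite{sudo}. We are not aware of earlier work that determines the least switching needed to stabilize a distribution.

We address both questions of \cite{part2} for agents that have $s$ memory states and observe $k$ random agents at rate $\nu$. We work in the mean-field limit, with a target that occupies $m\ge2$ vertices, and we obtain four main results.

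First, no such protocol both converges from all initial conditions and stops switching. The targets that can be stabilized are exactly those with strongly connected support, the class that \cite{part2} obtains with no feedback at all (Proposition~\ref{prop:obst}).

Second, and most importantly, we determine the amount of switching. Suppose that the support is strongly connected and $s<m$. For a fixed, sufficiently large overshoot constant and sample size, the least equilibrium switching rate that permits convergence at a rate $\lambda\ll\nu$ is
\[
J\asymp\lambda\,(\lambda/\nu)^{s-1}
\]
(Theorem~\ref{thm:main}). Thus faster sensing does not improve the order of $J$ for memoryless agents, whereas each additional memory state gains exactly one factor of $\lambda/\nu$. The lower bound allows agents to observe the entire swarm, and the matching protocol is purely local. For $s\ge m$, our bounds place the exponent of $\lambda/\nu$ in $J/\nu$ between $s$ and $s+\lfloor(s-1)/(m-1)\rfloor$.

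Third, the natural design in which each agent filters its own density measurements is far from optimal. With any number of private memory states, $J$ is at least of order $\lambda(\lambda/\nu)^{1/2}$, up to a logarithm (Theorem~\ref{thm:private}). One visible bit achieves $\lambda(\lambda/\nu)$.

Fourth, tolerating a small fixed error changes the law. For all $s\ge2$ and $k\ge1$, the least switching rate is then exponentially small in the recovery time, with an exponent of order $(k+1)^s$ (Theorem~\ref{thm:tol}).

The proofs borrow several ideas. The lower bound in Theorem~\ref{thm:main} uses the dimension count behind controllability indices \cite{kailath}. The use of P\'olya's theorem to realize polynomials by sampling follows \cite{mossel}. Activity that spreads by contact above a critical density is the mechanism of self-organized criticality \cite{dickman}, and our potential $\mathbf u$ is a version of the sandpile odometer \cite{levine}. The lower bound on switching in Theorem~\ref{thm:tol} adapts Doty's timing argument \cite{doty}, and the doubly exponential hierarchy of levels in its construction has precedents in \cite{doty,junta}.

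\section{NOTATION}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph with $M$ vertices and no loops. We write $\mathcal P(X)$ for the simplex of probability vectors on a finite set $X$, $\|\cdot\|$ for the $\ell^1$ norm, and $\osc\mathbf u=\max_iu_i-\min_iu_i$. The target $\mathbf x^d\in\mathcal P(\mathcal V)$ has support $\mathcal V_d$, with $m=|\mathcal V_d|\ge2$, and its least positive entry is $x_{\min}$. The support is \emph{strongly connected} if the subgraph $\mathcal G_d$ induced by $\mathcal V_d$ is. The error of a distribution $\mathbf x$ is $\boldsymbol\xi=\mathbf x-\mathbf x^d$.

Every edge of a strongly connected graph lies on a cycle. By summing cycles, we can fix weights $\theta_{ij}$, positive on the edges and zero elsewhere, with
\[
d_i:=\textstyle\sum_j\theta_{ij}=\sum_j\theta_{ji}\le1 .
\]
Define $(\mathcal L\mathbf u)_i=\sum_j\theta_{ji}(u_i-u_j)$. If each edge $(i,j)$ carries the flux $\theta_{ij}F_i$, then $\dot{\mathbf x}=-\mathcal L\mathbf F$. The kernel of $\mathcal L$ consists of the constant vectors, and its range consists of the vectors with zero sum. Hence $\|\mathcal L\mathbf u\|_{\mathcal L}:=\osc\mathbf u$ defines a norm on the latter, and $|\xi_i|\le\|\boldsymbol\xi\|_{\mathcal L}$. We use this notation on $\mathcal G_d$ in Section~\ref{sec:upper} and on $\mathcal G$ in Section~\ref{sec:tol}.

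\section{PROBLEM STATEMENT}

The state of an agent is an element of $\mathcal A=\mathcal V\times\{0,\dots,s-1\}$, consisting of its vertex and its memory. At the times of a Poisson clock of rate $\nu$, an agent in state $a$ samples $k$ agents independently and uniformly. If their states are $\mathbf b=(b_1,\dots,b_k)$, it jumps to $a'$ with probability $\pi(a'|a,\mathbf b)$. The vertex of $a'$ must equal that of $a$ or be an out-neighbor of it. We call $\pi$ an \emph{$(s,k)$-protocol}.

As the number of agents tends to infinity, their distribution $\mathbf z(t)\in\mathcal P(\mathcal A)$ obeys \cite{ethier}
\begin{equation}\label{eq:mf}
\begin{aligned}
\dot z_a&=\textstyle\sum_{a'}\big(f_{a'a}(\mathbf z)-f_{aa'}(\mathbf z)\big),\\
f_{aa'}(\mathbf z)&=\nu z_a\textstyle\sum_{\mathbf b}\pi(a'|a,\mathbf b)\,z_{b_1}\cdots z_{b_k}.
\end{aligned}
\end{equation}
Let $\mathbf x=\mathbf P\mathbf z$ be the marginal on $\mathcal V$. The \emph{switching rate} $J(\mathbf z)$ is the sum of $f_{aa'}(\mathbf z)$ over pairs $a,a'$ at different vertices. It is the number of vertex changes per agent per unit time. Memory updates are not charged.

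A general protocol may use the locations and memories of agents anywhere in the graph. A protocol is \emph{local} if it treats all samples from other vertices as identical blanks, so that an agent detects only others at its own vertex. It is \emph{private} if it depends on the samples only through their vertices.

For $s=1$, system \eqref{eq:mf} is the closed-loop system of \cite{part2} with rates that are forms with nonnegative coefficients. Such a form cannot vanish at an interior point unless it vanishes identically. The feedback laws of \cite{part2} are therefore not of this type, and we ask how closely their behavior can be approached with memory.

\begin{problem}\label{prob:exact}
Let $C\ge1$ and $\lambda>0$. A protocol is \emph{$(C,\lambda)$-stabilizing} if \eqref{eq:mf} has an equilibrium $\mathbf z^*$ such that
\begin{equation}\label{eq:stab}
\|\mathbf x(t)-\mathbf x^d\|\le Ce^{-\lambda t}\|\mathbf z(0)-\mathbf z^*\|
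\end{equation}
for all $t\ge0$ and all $\mathbf z(0)\in\mathcal P(\mathcal A)$. Find the least possible value of $J(\mathbf z^*)$.
\end{problem}

\begin{problem}\label{prob:tol}
A protocol is \emph{$(\delta,T)$-correcting} if $\|\mathbf x(t)-\mathbf x^d\|\le\delta$ for all $t\ge T$ and all $\mathbf z(0)$. Find the infimum $J_\delta(T)$, over such $(s,k)$-protocols, of
\[
\sup_{\mathbf z(0)}\ \limsup_{t\to\infty}\frac1t\int_0^tJ(\mathbf z(\tau))\,d\tau .
\]
\end{problem}

In both problems the initial memories are arbitrary. This is needed if the swarm is to recover from a disturbance at an unknown time without being reset.

\section{ANALYSIS}

We first identify the stabilizable targets. We then treat Problem~\ref{prob:exact} in Sections~\ref{sec:lower}--\ref{sec:private} and Problem~\ref{prob:tol} in Section~\ref{sec:tol}.

\subsection{Stabilizability}

Call $\mathcal Z\subset\mathcal A$ \emph{closed} if $\pi(\cdot|a,\mathbf b)$ is supported in $\mathcal Z$ whenever $a,b_1,\dots,b_k\in\mathcal Z$. The face $\mathcal P(\mathcal Z)$ is then invariant. Since $\dot z_a\ge-\nu z_a$, the support of a solution never shrinks. It is therefore eventually constant, and this final support is closed. In particular, the support of an equilibrium is closed.

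\begin{proposition}\label{prop:obst}
Suppose that a protocol satisfies $\mathbf x(t)\to\mathbf x^d$ for every $\mathbf z(0)$. Then $\mathbf x^d$ has strongly connected support, and there is no solution along which $J(\mathbf z(t))\to0$.
\end{proposition}

\begin{proof}
Each $f_{aa'}$ has nonnegative coefficients. If it vanishes at a point with support $\mathcal Z$, it therefore vanishes on $\mathcal P(\mathcal Z)$.

By Brouwer's theorem there is an equilibrium $\mathbf z^*$, and necessarily $\mathbf P\mathbf z^*=\mathbf x^d$. Let $\mathcal Z$ be its support. The edges that carry positive flux at $\mathbf z^*$ form a balanced flow on $\mathcal V_d$, so each weakly connected component of this flow is strongly connected. The mass of each component is conserved on $\mathcal P(\mathcal Z)$. If there were two or more components, we could choose these masses incorrectly and prevent convergence. Hence $\mathcal G_d$ is strongly connected.

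Now suppose that $J(\mathbf z(t))\to0$. A solution in the $\omega$-limit set has $J=0$ and marginal $\mathbf x^d$ at all times. Its final support $\mathcal Z$ is closed, and $J=0$ on $\mathcal P(\mathcal Z)$. Thus $\mathbf x$ is constant along every solution in this face. Since $m\ge2$, the face contains points with $\mathbf x\ne\mathbf x^d$, which is a contradiction.
\end{proof}

Conversely, constant rates stabilize every target with strongly connected support \cite{part2}.

\subsection{Exponential Stabilization}\label{sec:lower}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\mathbf x^d$ have strongly connected support, let $s\ge1$, and set $\sigma=s+\lfloor(s-1)/(m-1)\rfloor$.

(a) Every $(C,\lambda)$-stabilizing $(s,k)$-protocol satisfies
\[
J(\mathbf z^*)\ge\frac{x_{\min}\,\nu}{3\sigma^2}\,\min\Big\{1,\frac{\lambda}{16C(k+1)\nu}\Big\}^{\sigma}.
\]

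(b) There are an integer $k_0$, depending only on $s$, and positive constants $C_0,C_1,c_0$, depending only on $\mathcal G,\mathbf x^d,s$, with the following property. For all $k\ge k_0$ and $\lambda\le c_0\nu$, there is a local $(C_0,\lambda)$-stabilizing $(s,k)$-protocol with
\[
J(\mathbf z^*)\le C_1\,\nu\,(\lambda/\nu)^s .
\]

In particular, if $s<m$, then $\sigma=s$. For fixed $C\ge C_0$ and $k\ge k_0$, the optimal value in Problem~\ref{prob:exact} is then $\Theta(\lambda(\lambda/\nu)^{s-1})$ as $\lambda/\nu\to0$.
\end{theorem}

We prove (a) here and (b) in the next subsection. The idea of (a) is that a small flux can respond only weakly to a perturbation, so the first derivatives in time of the response of $\mathbf x$ are all of order $J$. A dimension count limits the number of derivatives that the memory can make independent.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $J=J(\mathbf z^*)$ and let $\mathcal Z$ be the support of $\mathbf z^*$. Let $\mathcal T$ be the space of zero-sum vectors on $\mathcal Z$, with the norm $\|\mathbf v\|_*=\max_a|v_a|/z_a^*$. Its dimension is at most $sm-1$. Measure time in units of $1/(2(k+1)\nu)$, and let $\mathbf A:\mathcal T\to\mathcal T$ be the linearization of \eqref{eq:mf} on $\mathcal P(\mathcal Z)$ in these units.

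The fluxes are forms of degree $k+1$ with nonnegative coefficients, so
\[
|Df_{aa'}(\mathbf z^*)\mathbf v|\le(k+1)f_{aa'}(\mathbf z^*)\|\mathbf v\|_* .
\]
At equilibrium, the inflow to $a$ equals the outflow, which is at most $\nu z_a^*$. Only fluxes between different vertices change $\mathbf x$. Therefore
\[
\|\mathbf A\mathbf v\|_*\le\|\mathbf v\|_*,\qquad\|\mathbf P\mathbf A\mathbf v\|\le(J/\nu)\|\mathbf v\|_* .
\]
For a zero-sum vector $\boldsymbol\xi$ on $\mathcal V_d$, define $(\mathbf E\boldsymbol\xi)_{(i,j)}=\xi_iz^*_{(i,j)}/x_i^d$. Then $\mathbf P\mathbf E=\mathbf I$, $\|\mathbf E\boldsymbol\xi\|=\|\boldsymbol\xi\|$, and $\|\mathbf E\boldsymbol\xi\|_*\le\|\boldsymbol\xi\|/x_{\min}$. With $\iota=J/(\nu x_{\min})$, we obtain
\begin{equation}\label{eq:markov}
\|\mathbf P\mathbf A^l\mathbf E\boldsymbol\xi\|\le\iota\|\boldsymbol\xi\|\qquad(l\ge1).
\end{equation}

Let $\ell=\lambda/(2(k+1)\nu)$. Applying \eqref{eq:stab} to $\mathbf z(0)=\mathbf z^*+h\mathbf E\boldsymbol\xi$ and letting $h\to0$ gives $\|\mathbf Pe^{\mathbf At}\mathbf E\|\le Ce^{-\ell t}$. The Laplace transform $\boldsymbol\Phi(\mu)$ of $\mathbf Pe^{\mathbf At}\mathbf E$ is thus analytic for $\operatorname{Re}\mu>-\ell$. Set $r=\min\{1,\ell/(8C)\}$. Since complexification at most doubles operator norms,
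\begin{equation}\label{eq:res}
\|\boldsymbol\Phi(\mu)\|\le\frac{2C}{\ell-r}\le\frac1{2r}\qquad(|\mu|=r).
\end{equation}

Because $(\sigma+1)(m-1)>sm-1$, there are zero-sum vectors $\boldsymbol\xi_0,\dots,\boldsymbol\xi_\sigma$ on $\mathcal V_d$ with
\[
\textstyle\sum_{j=0}^\sigma\mathbf A^j\mathbf E\boldsymbol\xi_j=\mathbf 0,\qquad\max_j\|\boldsymbol\xi_j\|=1 .
\]
Applying $\mathbf P$ and \eqref{eq:markov} gives $\|\boldsymbol\xi_0\|\le\sigma\iota$. Put $\mathbf V(\mu)=\sum_{j=1}^\sigma\mu^{j-1}\boldsymbol\xi_j$. For large $\operatorname{Re}\mu$,
\begin{align*}
\boldsymbol\Phi(\mu)\big(\boldsymbol\xi_0+\mu\mathbf V(\mu)\big)
&=\mathbf P(\mu-\mathbf A)^{-1}\sum_{j}(\mu^j-\mathbf A^j)\mathbf E\boldsymbol\xi_j\\
&=\mathbf V(\mu)+\sum_{1\le l<j\le\sigma}\mu^{j-1-l}\mathbf P\mathbf A^l\mathbf E\boldsymbol\xi_j .
\end{align*}
The first and last expressions agree for $\operatorname{Re}\mu>-\ell$ by analytic continuation. On $|\mu|=r$, \eqref{eq:markov} and \eqref{eq:res} yield
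\[
\|\mathbf V\|\le\frac{\sigma\iota}{2r}+\frac{\|\mathbf V\|}2+\sigma^2\iota,
\]
so $\|\mathbf V\|\le3\sigma^2\iota/r$. Cauchy's estimates give $\|\boldsymbol\xi_j\|\le3\sigma^2\iota r^{-j}$ for $j\ge1$, and the same bound holds for $j=0$. Hence $1\le3\sigma^2\iota r^{-\sigma}$, which is the claim.
\end{proof}

\subsection{A Local Protocol That Attains the Bound}\label{sec:upper}

For $s=1$, use constant rates proportional to $\theta_{ij}/x_i^d$ on $\mathcal G_d$, and let agents outside $\mathcal V_d$ move along shortest paths to $\mathcal V_d$. This chain has one closed class and stationary distribution $\mathbf x^d$. Scaling all rates by a multiple of $\lambda$ proves (b). From now on, let $s\ge2$ and $n=s-2$.

We outline the construction before giving the details. Let $\varepsilon\in(0,1/2]$ be of order $\lambda/\nu$. At each vertex, the fractions of agents in $n$ of the memory states form a chain of amplifiers. Each has gain $1/\varepsilon$ for small signals, and a cubic term keeps it in range for large ones. The fraction in one further state grows by contagion and rectifies the amplified error. Agents leave at a rate that undoes the amplification. The resulting outflow is of order $\varepsilon^s$ at the target, and it grows by an amount of order $\varepsilon\xi_i$ when there is a surplus $\xi_i$.

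Let $\psi(y)=\varepsilon y+y^3$, let $\psi^j$ be its $j$-fold composition, and set $\Psi=\psi^n$ and $D=3^n$. For $j\le n$, the polynomial $\psi^j$ is odd and increasing, has nonnegative coefficients, and satisfies
\begin{equation}\label{eq:doubling}
\psi^j(ty)\le t^D\psi^j(y)\qquad(t\ge1,\ y\ge0).
\end{equation}
Given $\zeta>0$, we describe a memory distribution $\mathbf p=(p_0,\dots,p_{n+1})$ by the coordinates $y_j=p_j/\zeta-2$ for $1\le j\le n$ and $w=p_{n+1}/\zeta$. For an input $y_0\in[-1,1]$, define
\begin{align*}
g_j&=\zeta\,(y_{j-1}-\psi(y_j))\qquad(1\le j\le n),\\
g_{n+1}&=\zeta\,(wy_n-w^2+\varepsilon^2),\qquad g_0=-\textstyle\sum_{j\ge1}g_j .
\end{align*}

\begin{lemma}\label{lem:polya}
There are $\zeta\in(0,1/(2s)]$, $\gamma\in(0,1]$, and $K\ge D$, depending only on $s$, such that for all $\varepsilon\in[0,1/2]$ and $y_0\in[-1,1]$, each $p_j+\gamma g_j$ agrees on the simplex with a form of degree $K$ in $\mathbf p$ with nonnegative coefficients.
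\end{lemma}

\begin{proof}
If $1\le j\le n$ and $p_j=0$, then $g_j\ge6\zeta$. If $p_0=0$, then $\sum_{j=1}^n(y_j+2)+w=1/\zeta$, with $y_j\ge-2$ and $w\ge0$. Using $wy_n\le(w^2+y_n^2)/2$, we see that
\[
g_0/\zeta=\textstyle\sum_{j=1}^n(\psi(y_j)-y_{j-1})+w^2-wy_n-\varepsilon^2
\]
tends to $+\infty$ uniformly on this face as $\zeta\to0$. Fix $\zeta$ so that it is positive. By compactness, for small $\gamma$ the functions $p_j+\gamma g_j$, $0\le j\le n$, are strictly positive on the simplex for all parameter values. Write them as cubic forms.

P\'olya's theorem \cite{hlp} states that a form that is strictly positive on the simplex has positive coefficients after multiplication by a sufficiently high power of $\sum_jp_j$. For a given power this is an open condition, and it persists for higher powers. One power therefore serves for our compact family. Finally,
\[
p_{n+1}+\gamma g_{n+1}=p_{n+1}\big(1+\gamma(y_n-w)\big)+\gamma\zeta\varepsilon^2 ,
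\]
and the affine factor is positive on the simplex for small $\gamma$. This expression also has the required form.
\end{proof}

These forms sum to $(\sum_jp_j)^K$. Dividing their coefficients by the multinomial coefficients gives a randomized rule that turns $K$ independent samples from $\mathbf p$ into one sample from $\mathbf p+\gamma\mathbf g$. Similarly, $\Psi(w)$ is the mean of a function of the $K$ samples with values in $[0,\Psi(1/\zeta)]$, because $p_{n+1}^l$ is the probability that the first $l$ samples equal $n+1$.

\emph{The protocol.} Set $k_0=K+1$, and let $\kappa>0$ be a small constant to be chosen. Let $\mathbf p^*$ be the distribution with $y_1=\dots=y_n=0$ and $w=\varepsilon$. An agent at $i\in\mathcal V_d$ acts only if its first $K$ samples are at $i$, in which case it tosses a fair coin.
\begin{itemize}
\item On heads, it redraws its memory by the rule above with $y_0=\chi-x_i^d$, where $\chi\in\{0,1\}$ indicates whether sample $K+1$ is at $i$.
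\item On tails, it moves along the edge $(i,j)$ of $\mathcal G_d$ with a probability whose mean is $\gamma\kappa\varepsilon\theta_{ij}(x_i^d)^{-K-1}\Psi(w)$. These probabilities sum to at most one when $\kappa$ is small.
\end{itemize}
An agent outside $\mathcal V_d$ moves, with probability $\gamma\varepsilon/2$, to a fixed neighbor that is one step closer to $\mathcal V_d$. After any move, the agent draws a new memory from $\mathbf p^*$. This protocol is local.

Measure time in units of $2/(\gamma\nu)$. By continuity, it suffices to prove \eqref{eq:stab} when $x_i(0)>0$ for all $i$, and then $x_i(t)>0$ for all $t$. Let $\mathbf p_i$ be the memory distribution at $i\in\mathcal V_d$. Departures do not change $\mathbf p_i$, and $\mathbf g$ is affine in $y_0$. Hence the coordinates of $\mathbf p_i$ obey
\begin{equation}\label{eq:filter}
\begin{aligned}
\dot y_j&=h\,(y_{j-1}-\psi(y_j))-\rho\,y_j,\qquad y_0=\xi_i,\\
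\dot w&=h\,(wy_n-w^2+\varepsilon^2)-\rho\,(w-\varepsilon),
\end{aligned}
\end{equation}
where $h=x_i^K$ and $\rho\ge0$ is the inflow to $i$ divided by $x_i$. The flux along an edge $(i,j)$ of $\mathcal G_d$ is $\kappa\varepsilon\theta_{ij}F_i$, where
\[
F_i=(x_i/x_i^d)^{K+1}\Psi(w_i).
\]
The state $\mathbf z^*$ with $\mathbf x=\mathbf x^d$ and all $\mathbf p_i=\mathbf p^*$ is an equilibrium. Since $\psi(y)\le2\varepsilon y\le y$ on $[0,\varepsilon]$, the common value of the $F_i$ there satisfies
\begin{equation}\label{eq:Fstar}
F^*=\Psi(\varepsilon)\le2^n\varepsilon^{s-1}.
\end{equation}

\emph{Estimates at one vertex.} In this subsection, constants in $O(\cdot)$ depend only on $\mathcal G,\mathbf x^d,s$. For $R>0$, let $r_j=(\psi^j)^{-1}(R)$, so that $r_0=R$ and $r_{j-1}\ge\varepsilon r_j$. Define the box
\[
\mathcal B(R)=\{\mathbf p:\ |y_j|\le r_j\ (1\le j\le n),\ |w-\varepsilon|\le r_n\}.
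\]
Let $W(y)=(y+\sqrt{y^2+4\varepsilon^2})/2$. This function is positive, increasing, and $1$-Lipschitz, with $W(0)=\varepsilon$. Writing $W=W(y_n)$, we have
\begin{equation}\label{eq:factor}
wy_n-w^2+\varepsilon^2=-(w-W)(w+\varepsilon^2/W).
\end{equation}
Checking the signs in \eqref{eq:filter} on each face shows that \emph{$\mathbf p_i$ cannot leave $\mathcal B(R)$ while $|\xi_i|\le R$}.

For $w,w'\in[0,\varepsilon+r_n]$, we have
\begin{equation}\label{eq:lip}
|\Psi(w)-\Psi(w')|=O(R\,|w-w'|/r_n).
\end{equation}
Indeed, with $t=\max\{\varepsilon,r_n\}$, the derivative of $\Psi$ on this interval is at most $\Psi'(2t)\le D2^D\Psi(t)/t$. If $t=r_n$, this is $O(R/r_n)$. If $t=\varepsilon$, it is $O(\varepsilon^n)$ by \eqref{eq:Fstar}, and $\varepsilon^n\le R/r_n$. It follows that
\begin{equation}\label{eq:Fbox}
F_i-F^*=O(R)\quad\text{if }|\xi_i|\le R,\ \mathbf p_i\in\mathcal B(R).
\end{equation}

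With $\xi_i$ frozen and $\rho=0$, the steady state of \eqref{eq:filter} is $\bar y_j=(\psi^j)^{-1}(\xi_i)$, $\bar w=W(\bar y_n)$. Put $\bar F_i=(x_i/x_i^d)^{K+1}\Psi(\bar w)$. By \eqref{eq:lip}, $\bar F_i-F^*=O(|\xi_i|)$. If $\xi_i\le0$, then $\bar F_i\le F^*$. If $\xi_i\ge0$, then $\bar w\ge\varepsilon+\bar y_n/2$, so $\bar F_i-F^*\ge\Psi(\bar y_n/2)\ge2^{-D}\xi_i$. Hence, with $\alpha=2^{-D}$ and some $B\ge\alpha$ that is $O(1)$,
\begin{equation}\label{eq:sector}
\min\{\alpha\xi_i,B\xi_i\}\le\bar F_i-F^*\le\max\{0,B\xi_i\}.
\end{equation}
Also, $F_i$ and $\bar F_i$ are always $O(x_i)$.

The next lemma shows that the memory tracks this steady state within time $O(1/\varepsilon)$, uniformly over all scales $R$.

\begin{lemma}\label{lem:track}
For all $\eta,h_0\in(0,1]$, there are $\vartheta,T_0>0$, independent of $\varepsilon$ and $R$, with the following property. Suppose that on $[t-T_0/\varepsilon,t]$ a solution of \eqref{eq:filter} stays in $\mathcal B(R)$, with $h\ge h_0$, $0\le\rho\le\vartheta\varepsilon$, $|y_0|\le R$, and $|y_0-y_0(t)|\le\vartheta R$. Then
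\[
|y_j(t)-\bar y_j|\le\eta r_j\quad(1\le j\le n),\qquad|w(t)-\bar w|\le\eta r_n,
\]
where the steady state is that of the input $\bar y_0=y_0(t)$.
\end{lemma}

\begin{proof}
Set $\eta_{n+1}=\eta$, $\eta_{j-1}=\eta_j^3/8$, $\vartheta=h_0\eta_0/2$, and $T_0=(2n+3)/\vartheta$. We use the inequalities $\psi(u)-\psi(v)\ge\psi(u-v)/4$ for $u\ge v$, and $\psi(\eta_jr_j)\ge\eta_j^3r_{j-1}$.

Suppose that $|y_{j-1}-\bar y_{j-1}|\le\eta_{j-1}r_{j-1}$ from some time on, as is true for $j=1$. Whenever $|y_j-\bar y_j|\ge\eta_jr_j$ after that time,
\[
\tfrac{d}{dt}|y_j-\bar y_j|\le h\big(\eta_{j-1}-\tfrac{\eta_j^3}4\big)r_{j-1}+\vartheta\varepsilon r_j\le-\vartheta\varepsilon r_j .
\]
The distance is at most $2r_j$. So after a further time $2/(\vartheta\varepsilon)$, it is at most $\eta_jr_j$ and remains so. By induction, $|y_n-\bar y_n|\le\eta r_n/8$ during the last $3/(\vartheta\varepsilon)$ units of time.

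During this last period, suppose that $|w-\bar w|\ge\eta r_n$. Then $w-W$ has the sign of $w-\bar w$ and modulus at least $\eta r_n/2$. If $w+\varepsilon^2/W\ge\varepsilon/2$, then by \eqref{eq:factor}, $w$ approaches $\bar w$ with speed at least
\[
h_0\eta\varepsilon r_n/4-\vartheta\varepsilon r_n\ge\vartheta\varepsilon r_n .
\]
Otherwise $w<\varepsilon/2$ and $W>2\varepsilon$. Then $r_n>\varepsilon$ and $W\le2r_n$, the term containing $\rho$ is nonnegative, and $\dot w\ge h_0\eta\varepsilon^2/4\ge\vartheta\varepsilon^2$. In both cases $w$ moves toward $\bar w$. It can spend a total time of at most $2/(\vartheta\varepsilon)$ in the first case and $1/(\vartheta\varepsilon)$ in the second.
\end{proof}

\emph{Estimates on the graph.} Inequality \eqref{eq:sector} guarantees a response only to a surplus. The next lemma shows that this suffices.

\begin{lemma}\label{lem:contract}
There is $\beta\in(0,1)$, depending only on $\mathcal G_d,\alpha,B$, with the following property. Let $\boldsymbol\xi$ have zero sum and satisfy $d\boldsymbol\xi/d\tau=-\mathcal L\boldsymbol\phi$, where $\boldsymbol\phi$ is continuous and, for some $\Delta\ge0$,
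\[
\min\{\alpha\xi_i,B\xi_i\}-\Delta\le\phi_i\le\max\{0,B\xi_i\}+\Delta .
\]
Then, for $\tau\ge0$,
\[
\|\boldsymbol\xi(\tau)\|_{\mathcal L}\le(1-\beta)^{\lfloor\tau\rfloor}\|\boldsymbol\xi(0)\|_{\mathcal L}+2\Delta(1+1/\beta).
\]
\end{lemma}

\begin{proof}
Write $\boldsymbol\xi=\mathcal L\mathbf u$ with $\dot{\mathbf u}=-\boldsymbol\phi$. At a vertex where $\mathbf u$ is minimal, $\xi_i\le0$ and so $\dot u_i\ge-\Delta$. At a vertex where it is maximal, $\xi_i\ge0$ and so $\dot u_i\le\Delta$. Thus $\osc\mathbf u$ grows at rate at most $2\Delta$, and
\[
v_i=\max_ju_j(0)+\Delta\tau-u_i\ge0 .
\]
Since $\xi_i=\sum_j\theta_{ji}v_j-d_iv_i$,
\[
\dot v_i\ge\min\{\alpha\xi_i,B\xi_i\}\ge\alpha\textstyle\sum_j\theta_{ji}v_j-Bv_i=:(\boldsymbol\Gamma\mathbf v)_i .
\]
The matrix $\boldsymbol\Gamma$ is irreducible with nonnegative off-diagonal entries. So all entries of $e^{\boldsymbol\Gamma}$ exceed some $\beta\in(0,1)$, and $v_i(1)\ge\beta\max_jv_j(0)=\beta\osc\mathbf u(0)$ for all $i$. Hence $\osc\mathbf u(1)\le(1-\beta)\osc\mathbf u(0)+2\Delta$. Iterating proves the lemma.
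\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\Omega=\sum_{i\notin\mathcal V_d}2^{\operatorname{dist}(i,\mathcal V_d)}x_i$, so that $\dot\Omega\le-\varepsilon\Omega/2$. For $i\in\mathcal V_d$, let $\tilde\xi_i$ be $\xi_i$ plus the mass outside $\mathcal V_d$ whose route enters $\mathcal V_d$ at $i$. Then $\tilde{\boldsymbol\xi}$ has zero sum, $|\tilde\xi_i-\xi_i|\le\Omega$, and
\begin{equation}\label{eq:outer}
\dot{\tilde{\boldsymbol\xi}}=-\kappa\varepsilon\,\mathcal L(\mathbf F-F^*\mathbf 1).
\end{equation}
Call a state \emph{$R$-close} if
\[
\|\tilde{\boldsymbol\xi}\|_{\mathcal L}\le R/2,\qquad\mathbf p_i\in\mathcal B(R)\ \ (i\in\mathcal V_d),\qquad\Omega\le\kappa R .
\]
There is $\bar R\ge1$, with $\bar R=O(1)$, for which the first two conditions hold at every state. Put $q=x_{\min}/(2\bar R)$, and fix an integer $N$ with $(1-\beta)^N\le q/8$.

We will choose a small $\eta$, then take $\vartheta,T_0$ from Lemma~\ref{lem:track} with $h_0=(\eta x_{\min}/4)^K$, and finally choose a small $\kappa\le\eta$. None of these choices depends on $\varepsilon$ or $R$. Set $T_1=T_0+N/\kappa$.

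\emph{Claim.} If the state is $R$-close at time $0$, with $R\le\bar R$, then $\max_{i\in\mathcal V_d}|\xi_i|\le R$ on $[0,T_1/\varepsilon]$, and the state is $qR$-close at time $T_1/\varepsilon$.

Consider the maximal interval starting at $0$ on which $\max_{i\in\mathcal V_d}|\xi_i|\le R$. On it the memories stay in $\mathcal B(R)$. By \eqref{eq:Fbox}, $\dot{\tilde{\boldsymbol\xi}}$ and $\dot\xi_i$ are $O(\kappa\varepsilon R)$, and the inflow to each $i\in\mathcal V_d$ is $O(\kappa\varepsilon)$. In particular, $\|\tilde{\boldsymbol\xi}\|_{\mathcal L}\le R/2+O(\kappa T_0R)$ up to time $T_0/\varepsilon$.

Let $t\ge T_0/\varepsilon$ belong to the interval, and let $i\in\mathcal V_d$. Suppose first that $x_i(t)\ge\eta x_{\min}/2$. On $[t-T_0/\varepsilon,t]$, the error $\xi_i$ varies by $O(\kappa T_0R)$. For small $\kappa$, we therefore have $x_i\ge\eta x_{\min}/4$ and $\rho=O(\kappa\varepsilon/\eta)$ there, and all hypotheses of Lemma~\ref{lem:track} hold. With \eqref{eq:lip}, it gives
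\begin{equation}\label{eq:Ftrack}
F_i(t)-\bar F_i(t)=O(\eta R).
\end{equation}
If instead $x_i(t)<\eta x_{\min}/2$, then $R\ge|\xi_i(t)|\ge x_{\min}/2$. Both $F_i$ and $\bar F_i$ are then $O(\eta)$, so \eqref{eq:Ftrack} holds again.

By \eqref{eq:sector}, \eqref{eq:Ftrack}, and $|\tilde\xi_i-\xi_i|\le\eta R$, Lemma~\ref{lem:contract} applies to \eqref{eq:outer} in the time variable $\tau=\kappa(\varepsilon t-T_0)$, with $\Delta=O(\eta R)$. Thus both $\|\tilde{\boldsymbol\xi}\|_{\mathcal L}$ and $|\xi_i|$ are at most
\[
(1-\beta)^{\lfloor\tau\rfloor}R/2+O(\eta R)+O(\kappa T_0R).
\]
Choose $\eta$ and then $\kappa$ so that the error terms, here and before time $T_0/\varepsilon$, total at most $qR/4$. Then $|\xi_i|$ stays strictly below $R$, so the interval contains $[0,T_1/\varepsilon]$. At time $T_1/\varepsilon$, both $\|\tilde{\boldsymbol\xi}\|_{\mathcal L}$ and $|\xi_i|$ are at most $qR/2$.

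At that time $x_i\ge x_{\min}/2$, so Lemma~\ref{lem:track} applies at every vertex of $\mathcal V_d$. Let $r'_j=(\psi^j)^{-1}(qR/2)$. By concavity, $r'_j\ge qr_j/2$. Hence
\[
|y_j|\le(1+2\eta/q)r'_j,\qquad|w-\varepsilon|\le(1+2\eta/q)r'_n .
\]
If $\eta$ is small enough that $(1+2\eta/q)^D\le2$, then \eqref{eq:doubling} gives $\mathbf p_i\in\mathcal B(qR)$. Lastly, $\Omega$ has decreased by a factor $e^{-T_1/2}\le q$ when $\kappa$ is small. This proves the claim.

Now let $\Delta_0=\|\mathbf z(0)-\mathbf z^*\|>0$. Since $\|\mathbf p_i(0)-\mathbf p^*\|\le2\Delta_0/x_{\min}$, the initial state is $C_2\Delta_0$-close for a constant $C_2$ independent of $\varepsilon$. If $C_2\Delta_0\le\bar R$, we iterate the claim from time $0$. Otherwise, we wait a time $(2/\varepsilon)\log(2^M/\kappa)$, after which the state is $\bar R$-close, and then iterate. During the wait, $\|\boldsymbol\xi\|\le2\le2C_2\Delta_0$. In both cases,
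\[
\|\mathbf x(t)-\mathbf x^d\|\le C_0e^{-c\varepsilon t}\Delta_0,
\]
with $C_0$ and $c>0$ independent of $\varepsilon$.

In the original time units, the convergence rate is $c\varepsilon\gamma\nu/2$. By \eqref{eq:Fstar}, $J(\mathbf z^*)=O(\nu\varepsilon^s)$. Taking $\varepsilon=2\lambda/(c\gamma\nu)$ and $c_0=c\gamma/4$ completes the proof.
\end{proof}

\subsection{Private Memory}\label{sec:private}

The amplifiers above are stored in the population, and they work because agents read each other's memory. The next result shows that this is essential. It covers every time-invariant finite-state filter that an agent might apply to its own density measurements.

\begin{theorem}\label{thm:private}
Every private $(C,\lambda)$-stabilizing $(s,k)$-protocol with $\lambda\le\nu$ satisfies
\[
J(\mathbf z^*)\ge c\,\lambda\sqrt{\frac{\lambda/\nu}{\log(2\nu/\lambda)}},
\]
where $c>0$ depends on $C$, $k$, and $x_{\min}$, but not on $s$.
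\end{theorem}

\begin{proof}
Set $T=(8+\log2C)/\lambda$, $r=\log(\nu T)\ge2$, and $\eta=(r\nu T)^{-1/2}$. Then $r\eta\le1$ and $\eta\ge e^{-r}$. With $\mathbf E$ as in Section~\ref{sec:lower}, start from $\mathbf z^*+h\mathbf E\boldsymbol\xi$, where $\|\boldsymbol\xi\|=1$ and $h=\eta x_{\min}/(2Ck)$. The solution stays in the face of $\mathbf z^*$. By \eqref{eq:stab}, $|\log(x_i(t)/x_i^d)|\le\eta/k$ on $\mathcal V_d$ for all $t$.

Let $\mathbb Q$ be the law on $[0,T]$ of one agent along this solution, and let $\mathbb Q^*$ be its law at equilibrium. Since the protocol is private, the agent's jump rates are forms of degree $k$ in $\mathbf x(t)$ with nonnegative coefficients. Each positive equilibrium rate $q^*$ is therefore replaced by $q^*e^{\varphi(t)}$ with $|\varphi|\le\eta$, and zero rates remain zero. The initial probabilities are likewise multiplied by factors $e^{\varphi_0}$ with $|\varphi_0|\le\eta$. The likelihood ratio is
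\[
\Lambda=e^{\varphi_0}\prod_{\rm jumps}e^{\varphi}\cdot\exp\Big(-\int_0^T\sum q^*(e^\varphi-1)\,dt\Big),
\]
where the sum is over jumps out of the current state.

Replacing $\varphi$ by $r\varphi$ in the last two factors gives a random variable of mean one. Moreover, $\sum q^*\le\nu$, and
\[
e^{r\varphi}-1-r(e^\varphi-1)\le e^{r\varphi}-1-r\varphi\le r^2\eta^2 .
\]
Hence $\mathbb E^*\Lambda^r\le\exp(r\eta+\nu Tr^2\eta^2)\le e^{2r}$.

Let $S$ be the event that the agent changes vertex during $[0,T]$. Then $\mathbb Q^*(S)\le J(\mathbf z^*)T$. By \eqref{eq:stab}, $\|\mathbf x(T)-\mathbf x(0)\|\ge h/2$, so $\mathbb Q(S)\ge h/4$. H\"older's inequality gives
\[
h/4\le e^2\,(J(\mathbf z^*)T)^{1-1/r}.
\]
Since $r/(r-1)\le2$ and $\eta^{1/(r-1)}\ge e^{-2}$, we conclude that $J(\mathbf z^*)T\ge c'\eta$, with $c'>0$ depending only on $C,k,x_{\min}$. Substituting the values of $T$ and $\eta$ proves the theorem.
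\end{proof}

\subsection{Stabilization Within a Tolerance}\label{sec:tol}

We now turn to Problem~\ref{prob:tol}. The support of the target need not be connected, and pairwise encounters ($k=1$) are allowed.

\begin{theorem}\label{thm:tol}
Let $0<\delta\le x_{\min}$. There is $c>0$, depending only on $\mathcal G$ and $\delta$, such that for all $s\ge2$ and $k\ge1$,
\begin{align*}
c\,(k+1)^{s-1}&\le\liminf_{T\to\infty}\frac{\log(\nu/J_\delta(T))}{\nu T}\\
&\le\limsup_{T\to\infty}\frac{\log(\nu/J_\delta(T))}{\nu T}\le(k+1)^s .
\end{align*}
The first inequality is achieved by local protocols.
\end{theorem}

\begin{proof}
\emph{Lower bound on switching.} Fix a $(\delta,T)$-correcting protocol, and let $\pi_0=x_{\min}e^{-k\nu T}/(4Ms)$. Call a transition \emph{likely} if its probability is at least $\pi_0$. Given a state $a$ at a vertex $i$, build a set $\mathcal Y$ of states at $i$ as follows. Start with $\{a\}$, and repeatedly add a state at $i$ that is reached by a likely transition whose agent and samples are already in $\mathcal Y$. Stop when no such state remains.

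Some likely transition with agent and samples in $\mathcal Y$ must leave $i$. Otherwise, start the whole swarm in $a$. The mass $o$ outside $\mathcal Y$ satisfies $\dot o\le\nu(ko+Ms\pi_0)$, so $o(T)\le x_{\min}/4$. Since $x_i^d\le1-x_{\min}$, this gives $\|\boldsymbol\xi(T)\|>\delta$, a contradiction.

Now take any solution and any time $t$, and choose $a$ with $z_a(t)\ge\varrho_0:=1/(Ms)$. Define $\varrho_{l+1}=\pi_0(\varrho_l/e)^{k+1}/e$. No density decays faster than at rate $\nu$. By induction, the first $l+1$ states of $\mathcal Y$ have density at least $\varrho_l$ at time $t+l/\nu$. As $|\mathcal Y|\le s$, the integral of $J$ over $[t,t+s/\nu]$ is at least $\varrho_s$. Thus $J_\delta(T)\ge\nu\varrho_s/s$. Solving the recursion gives
\[
\log(1/\varrho_s)\le(k+1)^s\big(\nu T+O(1)\big)\qquad(T\to\infty),
\]
which proves the last inequality.

\emph{Construction.} Let $H$ satisfy $\|\boldsymbol\xi\|_{\mathcal L}\le H\|\boldsymbol\xi\|$ for zero-sum vectors on $\mathcal V$. Set $\eta=\delta/(M(14MH+1))$, and let $\varepsilon\in(0,1/2]$ and $\kappa\in(0,1]$. We call the memory of an agent its \emph{level}. At a vertex $i$, let $Y_j$ be the density of agents with level at least $j$. In time units of $3/\nu$, the rules are as follows.
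\begin{itemize}
\item Level $0$ changes to $1$ at rate $Y_1+\varepsilon$.
\item Level $j$ changes to $j+1$ at rate $Y_j^k$, for $1\le j\le s-2$.
\item Every positive level returns to $0$ at rate $x_i^d+2\eta$.
\item An agent of level $s-1$ moves along $(i,l)$ at rate $\kappa\theta_{il}Y_{s-1}^k$ and takes level $0$.
\end{itemize}
The rates total at most $3$, and $Y_j^k$ is the probability that all samples are at $i$ with level at least $j$. So this is a local $(s,k)$-protocol. With $F_i=Y_{s-1}^{k+1}$,
\begin{equation}\label{eq:levels}
\begin{aligned}
\dot Y_1&=Y_1(\xi_i-2\eta-Y_1)+\varepsilon(x_i-Y_1)-\kappa d_iF_i,\\
\dot Y_{j+1}&=(Y_j-Y_{j+1})Y_j^k-(x_i^d+2\eta)Y_{j+1}-\kappa d_iF_i .
\end{aligned}
\end{equation}
Write $\boldsymbol\xi=\mathcal L\mathbf u$ with $\dot u_i=-\kappa F_i$. Each $u_i$ is nonincreasing, and $\osc\mathbf u\le2H$. Put $Q=(k+1)^{s-1}$.

\emph{Step 1: $\min\mathbf u$ takes time at least $\varepsilon^{-Q}$ to fall by $\eta$.} On an interval $I$ where $\xi_i\le\eta$, we have $\dot Y_1\le-\eta Y_1+\varepsilon$ and $\dot Y_{j+1}\le Y_j^{k+1}-\eta Y_{j+1}$. By induction, $Y_j$ is at most a constant times $e^{-\eta t/2}+\varepsilon^{(k+1)^{j-1}}$, where $t$ is measured from the start of $I$. Therefore
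\[
\textstyle\int_IF_i\le A(1+\varepsilon^Q|I|),
\]
with $A\ge1$ depending only on $s,k,\eta$. Fix $\kappa=\eta/(2A)$.

Suppose that $\min\mathbf u$ falls from $u^0$ to $u^0-\eta$, and that it first attains the latter value at vertex $i$. While $u_i$ descends from $u^0$ to $u^0-\eta$, it is within $\eta$ of the minimum, so $\xi_i\le\eta$. The interval $I$ of this descent satisfies $\eta\le(\eta/2)(1+\varepsilon^Q|I|)$, which proves Step 1.

The number of switches per agent up to time $t$ is at most $\sum_i(u_i(0)-u_i(t))\le M(2H+\eta+\eta\varepsilon^Qt)$. The long-run switching rate is thus at most $M\eta\varepsilon^Q$.

\emph{Step 2: if $\xi_i>7\eta$ at some time, then $u_i$ falls by $\eta$ within a further time $\tau=\eta^{-1}\log(1/\varepsilon)+A'$, with $A'$ independent of $\varepsilon$.} Until $u_i$ has fallen by $\eta$, we have $\xi_i\ge6\eta$. Since $F_i\le Y_1^2$, \eqref{eq:levels} gives $\dot Y_1\ge\eta(Y_1+\varepsilon)$ whenever $Y_1\le\eta$. Hence $Y_1\ge\eta$ after time $\eta^{-1}\log(1/\varepsilon)$. Also, $\dot Y_{j+1}\ge Y_j^{k+1}-4Y_{j+1}$. After $s$ more units of time, $F_i$ is therefore bounded below by a positive constant independent of $\varepsilon$. This proves Step 2.

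\emph{Step 3: conclusion.} Call a time \emph{good} if $\max_i\xi_i\le7\eta$. Fix an integer $N>M(2H+\eta)/\eta$, and take $\varepsilon$ so small that $N\tau\le\varepsilon^{-Q}$. By Step 1, $\sum_iu_i$ falls by at most $M(2H+\eta)$ on any interval of length $N\tau$. By Step 2, it would fall by $N\eta$ if the interval had no good time. So every such interval contains a good time.

At a good time, $\|\boldsymbol\xi\|\le14M\eta$ and $\osc\mathbf u\le14MH\eta$. By Step 1, $\osc\mathbf u\le(14MH+1)\eta$ for the following $\varepsilon^{-Q}$ units of time, and hence $\|\boldsymbol\xi\|\le\delta$ during that period. The protocol is therefore $(\delta,T)$-correcting with $T=3N\tau/\nu$ in the original units. Equivalently, $\log(1/\varepsilon)=\eta(\nu T/(3N)-A')$. The first inequality follows with $c=\eta/(3N)$.
\end{proof}

The obstruction in Proposition~\ref{prop:obst} comes from the requirement of convergence from every initial memory. If a set of initial conditions of measure zero is excluded, then one bit and pairwise encounters suffice to stop the swarm.

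\begin{proposition}\label{prop:bit}
Let $\mathbf x^d$ be any target. Consider the protocol in \eqref{eq:levels} with $s=2$, $k=1$, $\varepsilon=\eta=0$, and $\kappa=1/4$. If level $1$ initially has positive density at every vertex, then $\mathbf x(t)\to\mathbf x^d$ and $\int_0^\infty J(\mathbf z(t))\,dt<\infty$.
\end{proposition}

\begin{proof}
Let $w_i$ be the density of level $1$ at $i$. Then
\[
\dot w_i=w_i\big(\xi_i-(1+d_i/4)w_i\big),\qquad\dot u_i=-w_i^2/4 .
\]
The variable $v_i=u_i-w_i/2$ satisfies $\dot v_i\ge w_i(w_i-2\xi_i)/4$. At a vertex where $\mathbf v$ is minimal,
\[
\xi_i=\textstyle\sum_j\theta_{ji}\big(v_i-v_j+(w_i-w_j)/2\big)\le w_i/2 .
\]
Hence $\min\mathbf v$ is nondecreasing, and $\mathbf u$ is bounded below. It follows that each $w_i^2$ is integrable, that $J$ is integrable, and that $\boldsymbol\xi=\mathcal L\mathbf u$ converges. If some $\xi_i$ had a positive limit, the equation for $w_i>0$ would keep $w_i$ bounded away from zero, which is impossible. The limit of $\boldsymbol\xi$ is thus nonpositive with zero sum, so it is zero.
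\end{proof}

\section{CONCLUSION}

We have shown that a mean-field swarm that senses by sampling cannot both recover from every disturbance and stop switching, and we have quantified the switching that remains. For a strongly connected support with more vertices than there are memory states, and for large enough sample size and overshoot constant, the optimal rate is of order $\lambda(\lambda/\nu)^{s-1}$. A local protocol attains this order, observing the whole swarm cannot improve it, and private filtering cannot match even one visible bit. When a small fixed error is tolerated, each additional memory state multiplies the order of the optimal exponent by $k+1$.

Several questions remain open. For $s\ge m$, the exponents in the two parts of Theorem~\ref{thm:main} differ. Our construction uses more than $3^{s-2}$ samples per observation, and we do not know the optimal exponent when $k$ is fixed and $s$ grows. Finally, our limits let the swarm size tend to infinity first, and it would be useful to know how large a finite swarm must be for these laws to apply.

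\end{document}
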